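# Smaller Step Sizes Need Not Lower the Training Loss: A Convex Duality Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Under constant-step SGD the training loss settles on a plateau, and cutting the step size is expected to lower it. We show that this expectation fails even for smooth, strongly convex losses and arbitrarily small step sizes. With condition number $\kappa$, multiplying a small step size by $c<1$ can multiply the stationary excess loss by $c\sqrt\kappa$, and this is asymptotically sharp, constant included. The standard diffusion model of SGD never shows such a reversal. We then identify a quantity that is always monotone: the stationary size of the gradient, measured by the convex conjugate of the loss. Finally, we prove that for small step sizes this monotonicity and nonnegativity are the only constraints, which characterizes the curves that can arise as the plateau of SGD.

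## 1. Introduction

SGD with a constant step size does not in general converge to a minimizer. Its training loss levels off, and the usual response is to cut the step size and wait for a lower plateau. Theory appears to support this practice, because the standard upper bounds on the plateau shrink with the step size. A smaller upper bound, however, does not show that the plateau itself is smaller.

Zhang, Li, Sra and Jadbabaie (2022) describe a plateau by an invariant measure of SGD. Their Theorem 5.2 shows that, starting from such a measure, a single update with a sufficiently reduced step size lowers the expected loss. They point out that it does not describe the invariant measure reached afterwards. This leads to our question: *which functions of the step size can be the plateau of SGD, and how far must the step size be cut before the new plateau is certain to be lower?*

We answer both parts for smooth, strongly convex problems.

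- We give an explicit family of losses whose plateau approaches a sawtooth function of the step size.
- We determine the worst-case increase of the plateau. The step size must be divided by $(1+o(1))\sqrt\kappa$ to guarantee a decrease.
- We prove that the plateau of the diffusion model is always monotone, even with the exact state-dependent noise covariance.
- We prove that the conjugate of the loss, evaluated at the gradient, has a stationary mean that increases with the step size. This yields a complete description of the possible plateau curves for small step sizes.

Our examples are synthetic and high-dimensional, and we do not claim that they model a particular network. Our positive results rely on convexity.

### 1.1 Related work

Dieuleveut et al. (2020) prove that strongly convex SGD has a unique invariant measure, and expand it as the step size tends to zero on a fixed problem. Least squares can be analyzed through an explicit covariance equation (Défossez and Bach, 2015). Pesme et al. (2020) study the transient that follows a decay. Upper bounds of the kind in our Lemma A.1(c) are known (Taylor and Bach, 2019; Cortild et al., 2025), and identity (2) below is the fluctuation–dissipation relation of Yaida (2019). We know of no earlier result that orders two invariant measures of SGD on a general convex problem, or that quantifies how badly their losses can be out of order.

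A second line of work replaces SGD by a diffusion (Li et al., 2017). With constant isotropic noise the invariant law is a Gibbs measure, whose mean loss increases with the step size (Shi et al., 2020). Theorem 3.2 covers convex problems for which there is no Gibbs formula. Shirokoff and Zaleski (2024) show that the diffusion can misdescribe the invariant measures of SGD on nonconvex problems.

Our constructions borrow several ideas. Maxima of linear functions and fresh coordinate directions are standard in lower bounds (Nemirovski and Yudin, 1983; Drori and Shamir, 2020). We prescribe values and gradients as in the interpolation method of Taylor et al. (2017), using the sorted $\ell_1$ norms of Bogdan et al. (2015).

## 2. A motivating example: top-$k$ losses + sparse noise

We first fix notation. Let $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. SGD is the recursion $\theta_{t+1}=\theta_t-\eta\nabla f_{i_t}(\theta_t)$, with independent uniform indices $i_t$. Each $f_i$ may be a minibatch loss and may include weight decay.

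**Assumption 2.1.** Each $f_i$ is convex and $L$-smooth, and $f$ is $\gamma$-strongly convex. We normalize so that $\min f=f(0)=0$, and assume $\sigma^2:=\mathbb E_i\|\nabla f_i(0)\|^2>0$.

This assumption is in force throughout, and $\kappa=L/\gamma$. For $\eta<2/L$, the law of $\theta_t$ converges in the Wasserstein distance $W_2$ to a unique invariant measure $\mu_\eta$ (Appendix A). We follow three quantities:

$$
\Phi(\eta)=\mathbb E_{\mu_\eta}f(\theta),\qquad
\Psi(\eta)=\mathbb E_{\mu_\eta}f^*(\nabla f(\theta)),\qquad
G(\eta)^2=\mathbb E_{\mu_\eta}\mathbb E_i\|\nabla f_i(\theta)\|^2. \tag{1}
$$

Here $f^*(p)=\sup_\theta\{\langle p,\theta\rangle-f(\theta)\}$ is the convex conjugate. We call $\Phi$ the **plateau**. Since one update preserves $\mathbb E_{\mu_\eta}\|\theta\|^2$,

$$
\Phi(\eta)+\Psi(\eta)=\mathbb E_{\mu_\eta}\langle\nabla f(\theta),\theta\rangle=\tfrac\eta2G(\eta)^2. \tag{2}
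$$

Our examples are built from a simple noise model. Given $f$, take the $2d$ sample losses $f(\theta)\pm\theta_j$. Then $\sigma=1$, and SGD becomes

$$
\theta_{t+1}=\theta_t-\eta\nabla f(\theta_t)+\eta\xi_t,\qquad \xi_t\text{ uniform on }\{\pm e_1,\dots,\pm e_d\}. \tag{3}
$$

This noise is additive, has constant norm, and has isotropic covariance.

Let $T_k(\theta)$ be the average of the $k$ largest numbers among $|\theta_1|,\dots,|\theta_d|$. Fix $L>0$ and a finite nonempty set $\mathcal W$ of positive rationals. Let $n$ be a large integer such that $n/w$ is an integer for every $w\in\mathcal W$. With $d=n^5$ and $\gamma=n^{-2}$, define

$$
\varphi(\theta)=\max\Big\{0,\ \max_{w\in\mathcal W}\big(T_{n/w}(\theta)-\tfrac w2\big)\Big\}.
$$

Smooth this function and add weight decay:

$$
f(\theta)=\tfrac\gamma2\|\theta\|^2+\min_y\Big\{\varphi(y)+\tfrac{L-\gamma}2\|\theta-y\|^2\Big\}. \tag{4}
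$$

**Theorem 2.2 (sawtooth plateau).** *Fix $\eta\in(\min\mathcal W,\,2/L)$ with $\eta\notin\mathcal W$, and let $w$ be the largest element of $\mathcal W$ below $\eta$. For the problem (3)–(4),*

$$
\Phi(\eta)=\frac{\eta-w}2+O(1/n).
$$

For example, take $L=1$ and $\mathcal W=\{0.0001,\ 0.0999\}$. As $n\to\infty$, the plateau at $\eta=0.1$ tends to $0.00005$, and the plateau at $\eta=0.01$ tends to $0.00495$. The usual tenfold decay makes the excess loss **99 times larger**.

The intuition is as follows. Each kick in (3) almost always lands on a fresh coordinate. While the piece $T_k$ is active, the gradient removes that kick over the next $k$ steps. Large kicks activate a piece that cleans up quickly and has a large offset $w/2$. Smaller kicks fail to activate it, so they accumulate until a slower piece with a smaller offset takes over. The proof is in Appendix B.

## 3. A closer investigation

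Three explanations of this example suggest themselves.

1. The step size is too large compared with $1/L$.
2. The decay is too mild, and some universal decay factor would always work.
3. The effect is determined by the loss and the noise covariance.

This section rules out all three.

### 3.1 Different step sizes and decay factors

For $\kappa>1$, $c\in(0,1)$ and $h\in(0,1]$, define

$$
R(\kappa,c,h)=\sup\frac{\Phi(c\eta)}{\Phi(\eta)},\qquad \eta=h/L.
$$

The supremum is over all problems, in all dimensions, that satisfy Assumption 2.1 with $L/\gamma=\kappa$.

**Theorem 3.1 (worst-case reversal).** *Let $\varepsilon=\kappa^{-1/4}$. For every $h\in(0,1]$ and every $0<c\le1-6\varepsilon$,*

$$
(1-4\varepsilon)\,c\sqrt\kappa\ \le\ R(\kappa,c,h)\ \le\ \frac{1+5\varepsilon}{1-ch}\,c\sqrt\kappa .
$$

*The upper bound holds for all $c\in(0,1)$. The lower bound holds already for the noise (3).*

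The lower bound does not depend on $h$, so taking $\eta L$ small gives no protection. For large $\kappa$, a one percent decay can multiply the plateau by nearly $0.99\sqrt\kappa$.

The theorem also locates the safe decay factor. If $c\sqrt\kappa\le1-6\varepsilon$, the plateau decreases on every problem. If $c\sqrt\kappa>(1-4\varepsilon)^{-1}$ and $c\le 1-6\varepsilon$, it increases on some problem. The threshold is therefore

$$
c=\big(1+O(\kappa^{-1/4})\big)\,\kappa^{-1/2},
$$

uniformly over $\eta\le1/L$. The proof is in Appendix C.

### 3.2 The diffusion model

Let $S(\theta)$ be the $d\times N$ matrix with columns $N^{-1/2}(\nabla f_i(\theta)-\nabla f(\theta))$. Then $SS^\top$ is the covariance of the stochastic gradient, and the usual diffusion model of SGD is

$$
dX_t=-\nabla f(X_t)\,dt+\sqrt\eta\,S(X_t)\,dB_t. \tag{5}
$$

**Theorem 3.2 (the diffusion has no reversal).** *For $\eta<2/L$, equation (5) has a unique invariant law with finite second moment. The mean of $f$ under this law is nondecreasing in $\eta\in(0,2/L)$.*

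Thus the diffusion can predict the wrong sign for the effect of a decay, at any value of $\eta L\le 1$. This is consistent with approximation theorems, which fix the problem before sending $\eta$ to zero. The proof is in Appendix D.

## 4. Monotonicity beyond the loss

The proof of Theorem 3.2 cancels the noise in two diffusions by rescaling *time*, which uses the self-similarity of Brownian motion. For SGD we can instead rescale *space* and compare $\theta_t/\eta$ with $\theta_t'/\eta'$. This orders $\Psi$ rather than $\Phi$.

**Theorem 4.1 (monotonicity of the conjugate).** *The function $\Psi$ is strictly increasing on $(0,2/L)$. More precisely, for $0<\eta'<\eta<2/L$,*

$$
\Psi(\eta)-\Psi(\eta')\ \ge\ \frac{\gamma\,\eta'(2-\eta L)}{2(\eta-\eta')}\,W_2(\mu_\eta,\mu_{\eta'})^2\ >\ 0 .
$$

The quantity $\Psi$ measures the size of the gradient, since $\|p\|^2/(2L)\le f^*(p)\le\|p\|^2/(2\gamma)$. For a quadratic loss, $f^*(\nabla f)=f$, so $\Psi=\Phi$. This explains why least squares gives no hint of the reversal. The proof is in Appendix E.

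### 4.1 All possible plateau curves

When $\eta L$ is small, $G(\eta)\approx\sigma$. By (2) and Theorem 4.1, the slope of $\Phi$ is then at most about $\sigma^2/2$. We show that nothing else constrains a nonnegative plateau curve.

Fix $0=s_0<s_1<\dots<s_m=1$. Let $\mathcal C_h\subset\mathbb R^m$ be the closure of the set of vectors

$$
\Big(\frac{\Phi(s_j\eta)}{\eta\sigma^2/2}\Big)_{j=1}^m,\qquad \eta=h/L,
$$

over all problems satisfying Assumption 2.1, with any $\gamma>0$. With the convention $x_0=0$, let

$$
\mathcal P=\big\{x\in\mathbb R^m:\ x_j\ge0\ \text{ and }\ x_j-x_{j-1}\le s_j-s_{j-1}\ \text{ for }1\le j\le m\big\}.
$$

**Theorem 4.2 (characterization).** *For every $h\in(0,1]$ we have $\mathcal P\subseteq\mathcal C_h$, and every point of $\mathcal C_h$ is within $11\sqrt h$ of $\mathcal P$ in the maximum norm. In particular, $\bigcap_{0<h\le1}\mathcal C_h=\mathcal P$.*

So the amount by which a decay can lower the plateau is limited by the size of the decay. In the other direction, any decay can raise the plateau from almost zero to almost $\eta'\sigma^2/2$, where $\eta'$ is the new step size. The proof is in Appendix F.

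## 5. Implications and open questions

### 5.1 One step vs the long run

Let $\theta\sim\mu_\eta$ and $g=\nabla f_i(\theta)$. For every $c\in(0,1)$, strict convexity and invariance give

$$
\mathbb Ef(\theta-c\eta g)<(1-c)\,\mathbb Ef(\theta)+c\,\mathbb Ef(\theta-\eta g)=\Phi(\eta).
$$

In our setting, the one-step conclusion of Zhang et al. therefore holds for every decay factor. The initial drop says little about what follows, since the loss may then climb by a factor of about $c\sqrt\kappa$.

This can happen repeatedly. Every vector with $s_1\ge x_1>\dots>x_m>0$ lies in $\mathcal P$. Hence, for any finite decay schedule, there is a problem on which *every* decay raises the plateau.

### 5.2 An inequality between measurable quantities

Theorem 4.1 and (2) give, for all $0<\eta'<\eta<2/L$,

$$
\Phi(\eta)-\Phi(\eta')<\tfrac\eta2G(\eta)^2-\tfrac{\eta'}2G(\eta')^2 .
$$

Both sides can be computed from the loss, gradient norm and noise level, the quantities that Zhang et al. record during training. Neither side requires the minimizer or the minimum value. A violation at stationarity would show that no problem satisfying our assumptions describes both plateaus.

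### 5.3 Discussion

On convex problems, step size decay always reduces the gradient in the sense of $f^*$. Its effect on the loss depends on more than the first two moments of the noise. Several questions remain. How large can the reversal be in a fixed dimension? Can it occur for logistic regression with $\eta\le1/L$? Is there an analogue of Theorem 4.1 with momentum?

## A. Basic estimates

Write

$$
D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad J(x,y)=D(x,y)+D(y,x).
$$

Then $J(x,y)=\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\gamma\|x-y\|^2$.

The Bregman divergence of a convex $L$-smooth function is at least $1/(2L)$ times the squared difference of its gradients (Nesterov, 2004, Theorem 2.1.5). Applying this to each $f_i$ and averaging gives

$$
\mathbb E_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\min\{D(x,y),D(y,x)\}\le L\,J(x,y). \tag{6}
$$

Hence two updates with the same step size $\eta<2/L$ and the same sample satisfy

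$$
\mathbb E\|x^+-y^+\|^2\le\big(1-\eta\gamma(2-\eta L)\big)\|x-y\|^2 .
$$

SGD is thus a $W_2$ contraction. This gives the existence and uniqueness of $\mu_\eta$, its finite second moment, and convergence from every starting point.

**Lemma A.1.** *Let $h=\eta L<2$, and evaluate $\Phi,\Psi,G$ at $\eta$.*

*(a) $(G-\sigma)^2\le2L\min\{\Phi,\Psi\}\le hG^2/2$.*

*(b) If $\kappa>1$, then $\Phi\ge\dfrac{\eta\sigma^2}{2\big(\sqrt{1+\sqrt\kappa}+\sqrt h\big)^2}$.*

*(c) If $h<1$, then $\Phi\le\dfrac{\eta\sigma^2}{2(1-h)}$.*

*Proof.* We have $\Phi=\mathbb ED(\theta,0)$ and $\Psi=\mathbb ED(0,\theta)$. Part (a) follows from the triangle inequality in $L^2$, (6) and (2).

For (b), the function $f-\frac\gamma2\|\cdot\|^2$ is convex, $(L-\gamma)$-smooth and minimized at $0$. With $g=\nabla f(\theta)$, this gives

$$
f(\theta)\ge\frac\gamma2\|\theta\|^2+\frac{\|g-\gamma\theta\|^2}{2(L-\gamma)}
=\frac{L\gamma\|\theta\|^2+\|g\|^2-2\gamma\langle g,\theta\rangle}{2(L-\gamma)}
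\ge\frac{\langle g,\theta\rangle}{1+\sqrt\kappa}.
$$

The last step uses $L\gamma\|\theta\|^2+\|g\|^2\ge2\sqrt{L\gamma}\,\langle g,\theta\rangle$. By (2), $G^2\le2(1+\sqrt\kappa)\Phi/\eta$. Substituting into $\sigma\le G+\sqrt{2L\Phi}$ proves (b).

For (c), part (a) gives

$$
G^2\le\big(\sigma+\sqrt{2L\Psi}\big)^2\le\frac{\sigma^2}{1-h}+\frac{2L\Psi}h .
$$

Multiply by $\eta/2$, use (2), and cancel $\Psi$. ∎

We also use standard facts about the Moreau envelope $\varphi_M(x)=\min_y\{\varphi(y)+\frac M2\|x-y\|^2\}$ of a convex $\lambda$-Lipschitz function on a Hilbert space (Bauschke and Combettes, 2017).

- It is convex and $M$-smooth, with $\|\nabla\varphi_M\|\le\lambda$ and $\varphi-\lambda^2/(2M)\le\varphi_M\le\varphi$.
- If $p\in\partial\varphi(y)$ and $x=y+p/M$, then $\nabla\varphi_M(x)=p$ and $\varphi_M(x)=\varphi(y)+\|p\|^2/(2M)$.

In particular, if $\varphi\ge0=\varphi(0)$, then (4) is $L$-smooth and $\gamma$-strongly convex, with minimum value $0$ at the origin.

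## B. Proof of Theorem 2.2

All implied constants are independent of $n$ and $t$. Extend the kicks $\xi_t$ to an i.i.d. sequence indexed by $t\in\mathbb Z$, and draw $\theta_0\sim\mu_\eta$ independently of them. Then $\theta_t\sim\mu_\eta$ for all $t\ge0$. Put $g_t=\nabla f(\theta_t)$.

**Step 1: reduction to $\Psi$.** Since $T_k$ is $k^{-1/2}$-Lipschitz, $\varphi$ is $\lambda$-Lipschitz with $\lambda^2=O(1/n)$. Therefore

$$
\mathbb E\|g_t\|^2\le2\lambda^2+2\gamma^2\mathbb E\|\theta_t\|^2\le2\lambda^2+4\gamma\Phi .
$$

By (2), $\Phi\le\Phi+\Psi=\frac\eta2(1+\mathbb E\|g_t\|^2)$. Together these give $\mathbb E\|g_t\|^2=O(1/n)$ and $\Phi+\Psi=\eta/2+O(1/n)$. It remains to prove $\Psi=w/2+O(1/n)$.

**Step 2: a comparison process.** Let $k=n/w$, and define

$$
v_t=\sum_{s=0}^{k-1}\Big(1-\frac sk\Big)\xi_{t-1-s},\qquad p_t=\frac1k\sum_{s=0}^{k-1}\xi_{t-1-s}.
$$

Then $v_{t+1}=v_t-p_t+\xi_t$. The kicks are independent, centered and of norm one, so

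$$
\mathbb E\|p_t\|^2=\frac1k,\qquad \mathbb E\|v_t\|^2\le k,\qquad \mathbb E\langle p_t,v_t\rangle=\frac{k+1}{2k}\ge\frac12 .
$$

Let $\mathcal E_t$ be the event that these $k$ kicks hit distinct coordinates. Its complement has probability at most $k^2/d=O(n^{-3})$.

On $\mathcal E_t$, every $\theta$ satisfies

$$
\langle p_t,\theta\rangle\le T_k(\theta)\le\varphi(\theta)+\tfrac w2\le f(\theta)+\tfrac w2+O(1/n).
$$

Off $\mathcal E_t$, we still have $f^*(p_t)\le\|p_t\|^2/(2\gamma)\le n^2/2$. Hence

$$
\mathbb Ef^*(p_t)\le\tfrac w2+O(1/n). \tag{7}
$$

Let $w_+$ be the next element of $\mathcal W$ above $w$, or $\infty$ if there is none. Fix $\tau\in(w,w_+)$. On $\mathcal E_t$, the value $T_{k'}(v_t)$ is $\frac{k+1}{2k'}$ for $k'\ge k$ and $1-\frac{k'-1}{2k}$ for $k'<k$. So for $w'\in\mathcal W$, up to an error $O(1/n)$,

$$
T_{n/w'}(\tau v_t)-\frac{w'}2=
\begin{cases}
\dfrac{w'}{w}\cdot\dfrac{\tau-w}2, & w'\le w,\\[2ex]
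\dfrac{\tau-w}2-\dfrac{(w'-w)(w'-\tau)}{2w'}, & w'\ge w_+ .
\end{cases}
$$

Both expressions are at most $(\tau-w)/2$. Off $\mathcal E_t$, we have $\varphi(\tau v_t)\le\tau k$. Since $f\le\varphi+\frac\gamma2\|\cdot\|^2$, it follows that

$$
\mathbb Ef(\tau v_t)\le\tfrac{\tau-w}2+O(1/n). \tag{8}
$$

**Step 3: cancelling the noise.** Put $r_t=\theta_t/\eta-v_t$, so that $r_{t+1}=r_t-(g_t-p_t)$. By the definition of $f^*$,

$$
\langle g_t-p_t,\theta_t\rangle\ge f^*(g_t)-f^*(p_t),\qquad
\langle g_t,\tau v_t\rangle\le f^*(g_t)+f(\tau v_t).
$$

Taking expectations and using (7) and (8),

$$
\begin{aligned}
\mathbb E\langle g_t-p_t,r_t\rangle
&\ge\frac{\Psi-w/2}\eta+\frac12-\frac{\Psi+(\tau-w)/2}\tau-O(1/n)\\
&=\Big(\frac1\eta-\frac1\tau\Big)\Big(\Psi-\frac w2\Big)-O(1/n).
\end{aligned}
$$

Also $\mathbb E\|g_t-p_t\|^2=O(1/n)$. Expanding $\|r_{t+1}\|^2$ and summing over $t<T$ gives

$$
0\le\mathbb E\|r_T\|^2\le\mathbb E\|r_0\|^2-2T\Big[\Big(\frac1\eta-\frac1\tau\Big)\Big(\Psi-\frac w2\Big)-O(1/n)\Big].
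$$

Letting $T\to\infty$, we obtain $(\frac1\eta-\frac1\tau)(\Psi-\frac w2)\le O(1/n)$. Since $w<\eta<w_+$, we may choose $\tau$ on either side of $\eta$. The two choices give $\Psi=w/2+O(1/n)$. ∎

## C. Proof of Theorem 3.1

### C.1 Upper bound

Apply Lemma A.1(c) at $c\eta$ and Lemma A.1(b) at $\eta$. The bound follows because

$$
\Big(\sqrt{1+\sqrt\kappa}+1\Big)^2=\sqrt\kappa\,\Big(1+2\varepsilon^2+2\varepsilon\sqrt{1+\varepsilon^2}\Big)\le(1+5\varepsilon)\sqrt\kappa .
$$

### C.2 Lower bound

The hypothesis on $c$ forces $\varepsilon<1/6$. Take $L=\varepsilon^{-2}=\sqrt\kappa$ and $\gamma=\varepsilon^2$, so that $\eta=h\varepsilon^2\le\varepsilon^2$. We build a function on $\ell^2(\mathbb N)$ and then restrict it to $\mathbb R^d$.

**Step 1: two profiles.** Set $(\eta_1,a_1)=(\eta,1)$ and $(\eta_2,a_2)=(c\eta,\varepsilon)$. For $j=1,2$, let $q_j=1-\eta_ja_j$ and

$$
z_j=\eta_j\,(1,q_j,q_j^2,\dots),\qquad p_j=(a_j-\gamma)z_j,\qquad y_j=\frac{L-a_j}{L-\gamma}\,z_j .
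$$

These sequences are positive and decreasing, and $z_j=y_j+p_j/(L-\gamma)$. Their inner products are

$$
M_{jk}:=\langle p_j,y_k\rangle=\Big(1-\frac\gamma{a_j}\Big)\cdot\frac{L-a_k}{L-\gamma}\cdot\eta_k\,\frac{1-q_j}{1-q_jq_k}.
$$

The first two factors lie in $[1-\varepsilon,1]$. Moreover $\frac{1-q_j}{1-q_j^2}\ge\frac12$, while $1-q_1q_2\ge1-q_1=\eta$ and $1-q_2=c\varepsilon\eta$. Hence

$$
M_{11}\ge(1-2\varepsilon)\frac\eta2,\qquad M_{22}\ge(1-2\varepsilon)\frac{c\eta}2,\qquad M_{12}\le c\eta,\qquad M_{21}\le c\varepsilon\eta .
$$

The assumption $c\le1-6\varepsilon$ implies $c(1+4\varepsilon)\le1-2\varepsilon$. Therefore

$$
M_{22}-M_{21}\ \ge\ (1-4\varepsilon)\frac{c\eta}2\ \ge\ \max\{0,\ M_{12}-M_{11}\}. \tag{9}
$$

**Step 2: the loss.** Define $N_j(y)=\sup_P\langle Pp_j,y\rangle$, where $P$ ranges over signed permutations of the coordinates. This function is convex, Lipschitz and invariant under signed permutations. We have $N_j(y)\ge\langle p_j,y\rangle$, with equality at $y_1$ and $y_2$ by the rearrangement inequality. Let

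$$
\varphi=\max\{0,\ N_1-M_{11},\ N_2-M_{21}\}.
$$

Then $\varphi\ge0=\varphi(0)$. At $y_1$ all three terms vanish, so $p_1\in\partial\varphi(y_1)$. At $y_2$ the third term is maximal by (9), so $p_2\in\partial\varphi(y_2)$.

Let $F$ be the function (4) on $\ell^2$ built from this $\varphi$. It is invariant under signed permutations. The facts on Moreau envelopes give

$$
\nabla F(z_j)=\gamma z_j+p_j=a_jz_j,\qquad F(z_2)\ge\varphi(y_2)\ge(1-4\varepsilon)\frac{c\eta}2 . \tag{10}
$$

Since $\|z_1\|^2=\eta/(2-\eta)$ and $\eta\le\kappa^{-1/2}$, they also give

$$
0<F(z_1)=\Big(\frac\gamma2+\frac{(1-\gamma)^2}{2(L-\gamma)}\Big)\|z_1\|^2=\frac{\eta}{(2-\eta)(1+\sqrt\kappa)}\le\frac\eta{2\sqrt\kappa}. \tag{11}
$$

**Step 3: finite dimension.** Let $f$ be the restriction of $F$ to the first $d$ coordinates, with the noise (3). This problem satisfies Assumption 2.1. We claim that $\Phi(\eta_j)\to F(z_j)$ as $d\to\infty$.

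Fix $j$. Using a two-sided sequence of kicks, define the stationary process

$$
X_t=\eta_j\sum_{s\ge0}q_j^s\,\xi_{t-1-s},\qquad\text{so that}\qquad X_{t+1}=X_t-\eta_ja_jX_t+\eta_j\xi_t .
$$

Both $\|X_t\|$ and $\|z_j\|$ are at most $1/a_j\le1/\gamma$. Let $\rho_t=\inf_P\|X_t-Pz_j\|$. If the last $T$ kicks hit distinct coordinates, we can match them with the first $T$ entries of $z_j$, and then $\rho_t\le2q_j^T/a_j$. Thus

$$
\mathbb E\rho_t\le\frac2{a_j}\Big(q_j^T+\frac{T^2}d\Big)\quad\text{for every }T,
$$

so $\mathbb E\rho_t=\mathbb E\rho_0\to0$ as $d\to\infty$.

By symmetry and (10), $\nabla F(Pz_j)=a_jPz_j$ for every $P$. The gradient of $f$ is the orthogonal projection of $\nabla F$ onto $\mathbb R^d$. Therefore

$$
\|\nabla f(X_t)-a_jX_t\|\le(L+a_j)\rho_t .
$$

Run SGD from $\theta_0=0$ with step size $\eta_j$ and the same kicks. Since $\eta_j\le1/L$, the map $\theta\mapsto\theta-\eta_j\nabla f(\theta)$ is $(1-\eta_j\gamma)$-Lipschitz, and it fixes $0$. Hence $\|\theta_t\|\le1/\gamma$ and

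$$
\|\theta_{t+1}-X_{t+1}\|\le(1-\eta_j\gamma)\|\theta_t-X_t\|+\eta_j(L+a_j)\rho_t .
$$

It follows that $\limsup_t\mathbb E\|\theta_t-X_t\|\le(L+a_j)\,\mathbb E\rho_0/\gamma$. The function $F$ is $\kappa$-Lipschitz on the ball of radius $1/\gamma$, and $\mathbb Ef(\theta_t)\to\Phi(\eta_j)$. So

$$
|\Phi(\eta_j)-F(z_j)|\le\kappa\Big(1+\frac{L+a_j}\gamma\Big)\mathbb E\rho_0\longrightarrow0 .
$$

By (10) and (11), $R(\kappa,c,h)\ge F(z_2)/F(z_1)\ge(1-4\varepsilon)\,c\sqrt\kappa$. ∎

## D. Proof of Theorem 3.2

Rescaling time does not change invariant laws, and turns (5) into

$$
dX_t=-\eta^{-1}\nabla f(X_t)\,dt+S(X_t)\,dB_t .
$$

The coefficients are globally Lipschitz. A variance is at most a second moment, so (6) gives $\|S(x)-S(y)\|_F^2\le L\,J(x,y)$.

Let $X$ and $X'$ be square-integrable solutions with parameters $\eta$ and $\eta'\le\eta$, driven by the same Brownian motion. We use Itô's formula together with the identity

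$$
\langle\nabla f(x),x-y\rangle=f(x)-f(y)+D(y,x).
$$

This gives

$$
\frac d{dt}\mathbb E\|X_t-X_t'\|^2\le2\Big(\frac1{\eta'}-\frac1\eta\Big)\mathbb E\big[f(X_t)-f(X_t')\big]-\Big(\frac2\eta-L\Big)\mathbb EJ(X_t,X_t').
$$

For $\eta'=\eta$, this is a $W_2$ contraction, which proves existence and uniqueness of the invariant law.

For $\eta'<\eta$, start each process from its invariant law. The first term on the right is then constant in $t$, and the second is nonpositive. If the first term were negative, $\mathbb E\|X_t-X_t'\|^2$ would eventually be negative. Hence $\mathbb Ef(X_0)\ge\mathbb Ef(X_0')$. ∎

## E. Proof of Theorem 4.1

Write $\psi(x)=f^*(\nabla f(x))=\langle\nabla f(x),x\rangle-f(x)$. Expanding the definitions gives

$$
\begin{aligned}
\langle\nabla f(x)-\nabla f(y),x\rangle&=\psi(x)-\psi(y)+D(x,y),\\
\langle\nabla f(x)-\nabla f(y),y\rangle&=\psi(x)-\psi(y)-D(y,x).
\end{aligned}
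$$

Draw $\theta_0\sim\mu_\eta$ and $\theta_0'\sim\mu_{\eta'}$, and run the two chains with the same samples. The rescaled difference $r_t=\theta_t/\eta-\theta_t'/\eta'$ satisfies

$$
r_{t+1}=r_t-\delta_t,\qquad \delta_t=\nabla f_{i_t}(\theta_t)-\nabla f_{i_t}(\theta_t').
$$

Each chain keeps its marginal law. By the two identities above and (6),

$$
\begin{aligned}
\mathbb E\|r_{t+1}\|^2-\mathbb E\|r_t\|^2
&=2\Big(\frac1{\eta'}-\frac1\eta\Big)\big(\Psi(\eta)-\Psi(\eta')\big)-\frac2\eta\mathbb ED(\theta_t,\theta_t')-\frac2{\eta'}\mathbb ED(\theta_t',\theta_t)+\mathbb E\|\delta_t\|^2\\
&\le2\Big(\frac1{\eta'}-\frac1\eta\Big)\big(\Psi(\eta)-\Psi(\eta')\big)-\Big(\frac2\eta-L\Big)\mathbb EJ(\theta_t,\theta_t')\\
&\le2\Big(\frac1{\eta'}-\frac1\eta\Big)\big(\Psi(\eta)-\Psi(\eta')\big)-\Big(\frac2\eta-L\Big)\gamma\,W_2(\mu_\eta,\mu_{\eta'})^2 .
\end{aligned}
$$

The last line does not depend on $t$. It must be nonnegative, since $\mathbb E\|r_0\|^2<\infty$ and $\mathbb E\|r_t\|^2\ge0$ for all $t$. Rearranging gives the stated bound.

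For strictness, suppose $\mu_\eta=\mu_{\eta'}$. Then $\Phi$, $\Psi$ and $G$ agree at the two step sizes, so (2) forces $G=0$. Lemma A.1(a) then gives $\sigma=0$, contrary to Assumption 2.1. ∎

## F. Proof of Theorem 4.2

Replacing every $f_i$ by $\eta f_i$, we may assume $\eta=1$ and $L=h$. The substitution $y_j=s_j-x_j$ maps $\mathcal P$ onto the compact polytope

$$
\mathcal Q=\{y:\ 0\le y_1\le\dots\le y_m,\ \ y_j\le s_j\text{ for all }j\}.
$$

**Step 1: $\mathcal C_h$ is convex.** Replacing each $f_i(\theta)$ by $b^2f_i(\theta/b)$ preserves $L$ and $\gamma$, and multiplies both $\Phi$ and $\sigma^2$ by $b^2$. Given two problems, form the sample losses $f_i(\theta)+\tilde f_k(\tilde\theta)$ over all pairs $(i,k)$. This problem satisfies Assumption 2.1 with the same $L$, and its plateau and $\sigma^2$ are the sums of those of the two problems. These two operations produce every convex combination of two normalized curves.

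**Step 2: $\mathcal C_h$ contains the vertices of $\mathcal P$.** Let $y$ be a vertex of $\mathcal Q$, and split its coordinates into maximal runs of equal values. A run that begins at index $j$ has value $0$ or $s_j$. Otherwise the whole run could be moved slightly up and slightly down within $\mathcal Q$.

Choose $\mathcal W$ to consist of one very small positive rational, together with one rational just below each nonzero run value. For every $j$, the largest element of $\mathcal W$ below $s_j$ is then as close to $y_j$ as we like. By Theorem 2.2, $2\Phi(s_j)$ can be made arbitrarily close to $s_j-y_j$ for all $j$ at once. Since $\sigma=1$, this gives $s-y\in\mathcal C_h$. With Step 1, we conclude that $\mathcal P\subseteq\mathcal C_h$.

**Step 3: $\mathcal C_h$ lies near $\mathcal P$.** For any problem, put $\hat x_j=2\Phi(s_j)/\sigma^2$ and $\hat y_j=2\Psi(s_j)/\sigma^2$. By (2),

$$
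\hat x_j+\hat y_j=s_j\,G(s_j)^2/\sigma^2 .
$$

By Lemma A.1(a), the ratio $G(s_j)/\sigma$ lies between $(1+\sqrt{h/2})^{-1}$ and $(1-\sqrt{h/2})^{-1}$. For $h\le1$, this gives $|\hat x_j+\hat y_j-s_j|\le11\sqrt h$.

The sequence $\hat y_j$ is nonnegative, and it is increasing by Theorem 4.1. So $y_j=\min\{\hat y_j,s_j\}$ defines a point of $\mathcal Q$. The corresponding point of $\mathcal P$ has coordinates $x_j=\max\{s_j-\hat y_j,0\}$. Since $\hat x_j\ge0$,

$$
|\hat x_j-x_j|\le|\hat x_j+\hat y_j-s_j|\le11\sqrt h .
$$

This bound passes to the closure $\mathcal C_h$. ∎
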